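\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Telegraph Regression for $[0,1]$ Outcome Data:\\ One Likelihood for the Whole Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We propose a regression model for $y\in[0,1]$ in which two parameters, a mean and a precision, govern point masses at both endpoints and a density between them. The mean has a logit link, and the variance has the same range as in beta regression. Our main theorem holds for every full-rank design and every data set in which at least half of the outcomes lie in $(0,1)$. It states that the likelihood has at most one stationary point, jointly in the coefficients and a common precision, and that this point is the global maximum. The point exists unless the data are separated or fitted exactly. If the precision is restricted to be at least one, uniqueness of the local maximum needs no condition on the number of endpoints. Under random sampling with bounded predictors and mild nondegeneracy conditions, the MLE of the coefficients is consistent whenever the mean is correctly specified. We also prove that some restriction is needed for uniqueness.
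\end{abstract}

\section{Introduction}

Employment rates, test scores and health indices often take the values zero or one, which classic beta regression cannot accommodate. \citet{hahn23} argued that such data should be described by one model for the expectation of $y\in[0,1]$, without rescaling, censoring or separate equations for the endpoints. He proposed several models and gave conditions for a maximum likelihood estimate (MLE) of a common mean, chiefly that at least half of the outcomes lie in $(0,1)$. He left the case with predictors open.

In this paper we carry out that program with a different likelihood. It is a probability model on $[0,1]$ with mass at both endpoints, and its MLE estimates a correctly specified logit mean even when the rest of the model is wrong (Theorem~\ref{thm:mean}, for random samples with bounded predictors). Our main result, Theorem~\ref{thm:main}, shows that Hahn's one-half condition rules out multiple stationary points for every full-rank design, with the precision estimated along with the coefficients. It also says exactly when the MLE exists. To our knowledge no earlier model for $[0,1]$ data combines these properties.

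\section{Literature Review}

Classic beta regression \citep{ferrari04} specifies
\begin{equation}\label{eq:beta}
y_i\sim\mathrm{Beta}\bigl(\mu_i\phi,(1-\mu_i)\phi\bigr),\qquad \logit(\mu_i)=\eta_i=x_i^\top b,
\end{equation}
for $i=1,\ldots,N$. The coefficients describe the expectation, and $\phi$ lets the variance take any value in $\bigl(0,\mu_i(1-\mu_i)\bigr)$. Let $n_\beta$ be the number of outcomes in $(0,1)$. Several approaches are available when $n_\beta<N$.

The first is to move the endpoints inward \citep{smithson06}. Inference can depend markedly on how far they are moved \citep{kosmidis24}. The second is to create point masses by augmentation \citep{ospina10}, cutpoints \citep{kubinec23} or censoring \citep{kosmidis24}. In the usual forms of these models the coefficients describe a component or a latent variable, and $E(y)$ must be assembled afterward. For the censored normal model, \citet{olsen78} proved joint uniqueness of the MLE by dividing the coefficients by the scale parameter.

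A third approach uses finite density values at the endpoints. Model~3 of \citet{hahn23} gives a one the contribution $\mu/(1-\mu)$ and a zero the contribution $(1-\mu)/\mu$. The micobin model of \citet{lee25} and the median regression of \citet{lederman26} also allow finite positive densities there. These contributions permit estimation, but they are not probabilities of observing an endpoint.

A fourth approach gives up the distribution. Fractional logit regression \citep{papke96} applies the Bernoulli log-likelihood to $y\in[0,1]$. It is consistent for the mean, but supplies neither a predictive distribution nor a likelihood for Bayesian work. Its consistency comes from \citet{gmt84}, who showed under regularity conditions that natural exponential families are exactly the likelihoods with this robustness. \citet{rathouz09} estimate the base measure of such a family nonparametrically.

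The closest work to ours is the cobin regression of \citet{lee25}. It is a generalized linear model, so it is robust in the same sense and has a concave log-likelihood under its canonical link. However, its precision must be an integer, its variance is at most $1/12$, and it has no point masses.

\section{The Telegraph Distribution}

Write $s=2y-1$ and $q=2\sqrt{y(1-y)}$, and let $I_0,I_1$ be the modified Bessel functions. For $\theta\in\mathbb R$ and $\kappa>0$, put $r=\sqrt{\theta^2+\kappa^2}$ and
\begin{equation}\label{eq:pdf}
p(y|\theta,\kappa)=\frac{e^{\theta s}}{2\cosh r}\times
\begin{cases}
1 & \text{if } y=0\text{ or }y=1,\\
2\kappa I_1(\kappa q)/q & \text{if } 0<y<1.
\end{cases}
\end{equation}
The first line gives probabilities and the second gives a density.

A single mechanism produces both lines. Cut a circle of unit length at the points of a Poisson process of rate $\kappa$, conditioned on an even number of cuts. Label the arcs alternately as success and failure, using a fair coin to choose between the two labelings, and let $Y$ be the total length of success. With $2k\ge2$ cuts, $Y\sim\mathrm{Beta}(k,k)$. With no cuts, $Y$ is zero or one. This is the case $\theta=0$, and the other cases are its exponential tilts.

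We call \eqref{eq:pdf} the telegraph distribution. The law itself is not new. It is a periodic version of the two-state occupation time law \citep{pedler71}, and it is the law of the time average of one spin in the path representation of the quantum Curie--Weiss model \citep{chayes08}. Our contribution is the regression model and its theory.

\begin{theorem}\label{thm:dist}
Formula \eqref{eq:pdf} is a probability distribution whose mean $\mu$ satisfies
\begin{equation}\label{eq:mean}
2\mu-1=\theta\,\frac{\tanh r}{r}.
\end{equation}
For each $\mu\in(0,1)$ and $\kappa>0$ there is one solution $\theta$, and it is smooth in $(\mu,\kappa)$. For fixed $\mu$, the variance decreases strictly from $\mu(1-\mu)$ to $0$ as $\kappa$ increases from $0$ to $\infty$.
\end{theorem}

\begin{proof}
Expand $e^{\theta s}$ and $I_1$ in power series. For $k\ge1$ and $l\ge0$, the coefficient of $\kappa^{2k}\theta^{2l}$ in $\int_0^1e^{\theta s}\kappa I_1(\kappa q)q^{-1}dy$ is
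\[
\frac{\int_{-1}^1s^{2l}(1-s^2)^{k-1}ds}{4^k\,k!\,(k-1)!\,(2l)!}=\binom{k+l}{k}\frac1{(2k+2l)!}.
\]
Adding $\cosh\theta$ supplies the terms with $k=0$ and gives $\cosh r$. Hence the total mass is one. Differentiating $\log\cosh r$ in $\theta$ gives \eqref{eq:mean}. The mean has derivative $2\Var(Y)>0$ in $\theta$, and it tends to $0$ and $1$ as $\theta\to-\infty$ and $\theta\to\infty$. This proves the second claim. The variance is treated in Appendix~\ref{app:deriv}.
\end{proof}

Thus $\kappa$ is a precision, and each mean and variance available to the beta distribution belongs to exactly one telegraph distribution.

\subsection{Predictive Modeling}

We take the $y_i$ to be independent telegraph variables with common precision $\kappa$ and
\begin{equation}\label{eq:model}
\logit E(y_i)=\eta_i=x_i^\top b.
\end{equation}
The design matrix is assumed to have full column rank. Model~U (unrestricted) allows all $\kappa>0$, and Model~R (restricted) requires $\kappa\ge1$.

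It is convenient to use $z=\eta/2$ and $t=\log\kappa$, so that $2\mu-1=\tanh z$. Regard $\theta$ and $r$ as functions of $(z,t)$, and let the subscripts $z$ and $t$ denote partial derivatives. Define
\[
\Lambda(z,t;s)=\log(2\cosh r)-s\theta,\qquad c(t;y)=\log\bigl(2\kappa I_1(\kappa q)/q\bigr),\qquad \omega=\theta_z>0.
\]
Then $\Var(Y)=\mu(1-\mu)/\omega$. The log-likelihood and its gradient in $b$ are
\begin{equation}\label{eq:ll}
\ell(b,t)=-\sum_{i=1}^N\Lambda(z_i,t;s_i)+\sum_{0<y_i<1}c(t;y_i),\qquad
\nabla_b\ell=\sum_{i=1}^N\omega_i(y_i-\mu_i)x_i.
\end{equation}
The gradient is linear in the outcomes. At a given precision, a score of $100\%$ therefore has almost the same effect on $b$ as a score of $99.9\%$.

In a generalized linear model the precision factors out of this gradient, so uniqueness can be studied for $b$ alone \citep{wedderburn76}. That does not happen here, and no other choice of distribution would give us such a model.

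\begin{remark}[Absence of a generalized linear model]
An exponential dispersion model \citep{jorgensen87} cannot have two precisions $\phi_1\ne\phi_2$ at which its laws live on $[0,1]$ and have atoms exactly at $0$ and $1$. At a common mean, the two moment generating functions would satisfy $M_1(\phi_1a)^{1/\phi_1}=M_2(\phi_2a)^{1/\phi_2}$ for real $a$. Both are entire of exponential type, and $M_1$ has a complex zero, since otherwise Hadamard's theorem would make its law degenerate. Comparing residues of the logarithmic derivatives gives $k_1/\phi_1=k_2/\phi_2$ for positive integers $k_1,k_2$. Hence $M_1(\phi_1a)^{k_2}=M_2(\phi_2a)^{k_1}$. The two sides describe laws whose smallest positive atoms are at $\phi_1$ and $\phi_2$, a contradiction.
\end{remark}

\begin{definition}
The data are \emph{separated} if some $d\ne0$ has $x_i^\top d\ge0$ whenever $y_i>0$ and $x_i^\top d\le0$ whenever $y_i<1$. They are \emph{exactly fitted} if some $b$ gives $\mu_i=y_i$ for every $i$. They are \emph{regular} if they are neither.
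\end{definition}

For binary data this is the separation of \citet{albert84}. Here it is much harder to achieve, because each outcome in $(0,1)$ forces $x_i^\top d=0$. In particular, the data are regular whenever the non-endpoint rows of the design have full column rank and at least one endpoint is observed.

Our results rest on four inequalities for a single observation.

\begin{lemma}\label{lem:key}
Let $\lambda=3/(3+\kappa^2)$. The following hold for all $z\in\mathbb R$ and $y\in[0,1]$.
\begin{enumerate}
\item[(a)] If $\kappa\ge1$, then $\Lambda_t>0$, $\Lambda_{zz}>0$, and for every $\xi\in\mathbb R$,
\[
Q(\xi):=\Lambda_{zz}\xi^2+2(\Lambda_{zt}-\Lambda_z)\xi+\Lambda_{tt}-(1-\lambda)\Lambda_t\ge0.
\]
\item[(b)] If $0<y<1$, then $c_t>2$ and $c_{tt}<(1-\lambda)c_t$.
\item[(c)] If $\kappa\le1$, then $\Lambda_t-\tfrac57z\Lambda_z<1$.
\item[(d)] With $F(z,y)=(1-y)e^z+ye^{-z}$,
\[
\log p\le 2t\,\mathbf 1(0<y<1)-\kappa\max\bigl\{0,\;e^{-1/(2\kappa^2)}F(z,y)-q\bigr\}.
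\]
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix.
\end{proof}

The form $Q$ is a Hessian corrected by multiples of first derivatives, and the corrections cancel at a stationary point of $\ell$. The correction by $\Lambda_z$ is suggested by Olsen's device of multiplying $b$ by the precision. The correction by $\Lambda_t$ transfers curvature from $c$ to $\Lambda$.

\subsubsection{Model R -- restricted precision}

\begin{theorem}\label{thm:R}
Consider Model R with any full-rank design and any outcomes in $[0,1]$. If the data are regular, $\ell$ has exactly one local maximum, and it is the global maximum. Otherwise $\ell$ has no local maximum.
\end{theorem}

\begin{proof}
If the data are separated by $d$, then \eqref{eq:ll} and full rank give $d^\top\nabla_b\ell>0$ everywhere, so there is no local maximum. Assume from now on that they are not separated.

We first consider existence. The convex function $S(b)=\sum_iF(z_i,y_i)$ tends to infinity along every ray, and hence as $\|b\|\to\infty$. By Lemma~\ref{lem:key}(d),
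\begin{equation}\label{eq:coercive}
\ell(b,t)\le2n_\beta t-\kappa\max\Bigl\{0,\;e^{-1/(2\kappa^2)}S(b)-\sum_iq_i\Bigr\}.
\end{equation}
Thus $\ell\to-\infty$ as $\|b\|\to\infty$, uniformly for bounded $t$. Also $F(z,y)\ge q$, with equality only when $\mu=y$. For regular data we therefore have $\min S>\sum q_i$, so $\ell\to-\infty$ uniformly in $b$ as $t\to\infty$. A global maximum then exists.

If the data are exactly fitted, take $\mu_i=y_i\in(0,1)$. Then $\theta_i$ maximizes $s_i\theta-\log\cosh r$, and this maximum is at least $\max_\theta(s_i\theta-r)=-\kappa q_i$. The $i$th likelihood factor is thus at least $\kappa I_1(\kappa q_i)e^{-\kappa q_i}/q_i$, which tends to infinity with $\kappa$. There is then no global maximum.

It remains to show that any local maximum is the unique global one. By Lemma~\ref{lem:key}(a), $\ell(\cdot,t)$ has a negative definite Hessian for each $t\ge0$. It has one maximizer $\hat b(t)$, which is smooth in $t$. Every local maximum of $\ell$ comes from a local maximum of the profile $g(t)=\ell(\hat b(t),t)$ on $[0,\infty)$. If $n_\beta=0$, then $g'=-\sum\Lambda_t<0$ and we are done.

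Suppose $n_\beta\ge1$ and $g'(t)=0$, and put $\xi_i=x_i^\top\hat b'(t)/2$. The likelihood equations give $\sum\Lambda_z\xi_i=0$ and $\sum\Lambda_t=\sum c_t$. Hence, by Lemma~\ref{lem:key}(a) and (b),
\begin{align}
-g''(t)&=\sum_i\bigl(\Lambda_{zz}\xi_i^2+2\Lambda_{zt}\xi_i+\Lambda_{tt}\bigr)-\sum_{0<y_i<1}c_{tt}\notag\\
&=\sum_iQ_i(\xi_i)+\sum_{0<y_i<1}\bigl((1-\lambda)c_t-c_{tt}\bigr)>0.\label{eq:curv}
\end{align}
Every zero of $g'$ is therefore a strict downward crossing, so there is at most one. It follows that $g$ is strictly monotone, or else strictly increases and then strictly decreases. In each case a local maximum is the unique global maximum.
\end{proof}

The restriction leaves a wide range of distributions. At $\mu=1/2$ it allows variances up to $\tanh(1)/4\approx0.19$ and total endpoint probabilities up to $1/\cosh1\approx0.65$.

\subsubsection{Model U -- unrestricted precision}

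We now remove the restriction.

\begin{theorem}\label{thm:main}
Consider Model U with any full-rank design and any outcomes in $[0,1]$ for which $n_\beta\ge N/2$. If the data are regular, the likelihood equations for $(b,\kappa)$ have exactly one solution. This solution is the global maximum, its Hessian is negative definite, and $\hat\kappa>1$. If the data are not regular, there is no solution.
\end{theorem}

\begin{proof}
At a stationary point, $b^\top\nabla_b\ell=0$ gives $\sum z_i\Lambda_z=0$. If $\kappa\le1$ there, Lemma~\ref{lem:key}(b) and (c) yield
\[
N\le2n_\beta<\sum_{0<y_i<1}c_t=\sum_i\Lambda_t=\sum_i\bigl(\Lambda_t-\tfrac57z_i\Lambda_z\bigr)<N,
\]
which is impossible. So every stationary point has $\kappa>1$. Its Hessian is negative definite, because the block for $b$ is negative definite and the Schur complement $g''(t)$ is negative by \eqref{eq:curv}. It is thus a local maximum in Model~R. By Theorem~\ref{thm:R} there is at most one such point, and there is none unless the data are regular.

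For regular data with $n_\beta\ge1$, the bound \eqref{eq:coercive} also tends to $-\infty$ uniformly in $b$ as $t\to-\infty$. Hence $\ell$ attains a global maximum in Model~U, and this is the stationary point.
\end{proof}

The proofs also give a fitting method. For a trial value $t\ge0$, maximize the concave function $\ell(\cdot,t)$. The sign of $\ell_t$ there shows on which side $\hat t$ lies, so bracketing and bisection find the global maximum.

\subsection{Estimation of the Expectation}

The next theorem does not assume that the outcomes follow \eqref{eq:pdf}. The mechanism is that of \citet{gmt84}. Lemma~\ref{lem:key} lets us dispense with a compact parameter space and shows that the precision has a unique limit.

\begin{theorem}\label{thm:mean}
Let $(x_i,y_i)$ be i.i.d., with $y\in[0,1]$, $x$ bounded and $E(xx^\top)$ nonsingular. Suppose $\mu^*=E(y|x)$ satisfies $\logit\mu^*=x^\top b^*$, and that $\Pr(0<y<1)>0$ and $\Pr(y\ne\mu^*)>0$.
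\begin{enumerate}
\item[(a)] In both models, almost surely an MLE exists for all large $N$ and every choice of it satisfies $\hat b\to b^*$.
\item[(b)] In Model R, and in Model U if $\Pr(0<y<1)>1/2$, $\hat\kappa$ converges almost surely to a constant $\kappa^*$, and $\sqrt N(\hat b-b^*)$ converges in law to $\mathcal N(0,\Gamma^{-1}\Sigma\Gamma^{-1})$. Here
\[
\Gamma=E\bigl[\omega\mu^*(1-\mu^*)xx^\top\bigr],\qquad\Sigma=E\bigl[\omega^2(y-\mu^*)^2xx^\top\bigr],
\]
with $\omega$ evaluated at $(\mu^*,\kappa^*)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $\log p$ and its parameter derivatives are bounded on compact parameter sets, uniformly in $(x,y)$. Uniform strong laws therefore apply on such sets. The convex functions $S(b)/N$ converge locally uniformly to $EF(x^\top b/2,\mu^*)$. This limit tends to infinity with $\|b\|$. Its minimum is $2E\sqrt{\mu^*(1-\mu^*)}$, which exceeds $Eq$ by the strict Jensen inequality. By convexity there is a $\delta>0$ such that, almost surely for large $N$ and all $b$,
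\[
S(b)/N\ge\max\Bigl\{\delta+N^{-1}\sum q_i,\;\delta\|b\|-1/\delta\Bigr\}.
\]
Also $n_\beta/N$ has a positive limit and $\ell(b^*,0)/N$ has a finite limit. By \eqref{eq:coercive}, maximizers eventually exist and lie in a fixed compact set. Their limit points maximize $E\log p$.

Since $\Lambda$ is affine in $s$, its conditional expectation is $\Lambda(z,t;2\mu^*-1)$. For every $t$ this is minimized only at $\mu=\mu^*$. Thus every limit point has $b=b^*$, proving (a).

For (b), the calculation \eqref{eq:curv}, with expectations for sums and $\xi=0$, shows that $E\log p$ at $b^*$ has only one maximizer $t^*\ge0$. So $\hat t\to t^*$ in Model~R. Put $V_N(t)=N^{-1/2}\nabla_b\ell(b^*,t)$. By \eqref{eq:ll}, $V_N'(t)$ has mean zero and bounded variance for $|t-t^*|\le1$. The Cauchy--Schwarz inequality gives, for large $N$,
\[
\|V_N(\hat t)-V_N(t^*)\|^2\le|\hat t-t^*|\int_{t^*-1}^{t^*+1}\|V_N'(t)\|^2dt=o_p(1).
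\]
Expanding $\nabla_b\ell(\hat b,\hat t)=0$ in $b$ now gives $(\Gamma+o_p(1))\sqrt N(\hat b-b^*)=V_N(t^*)+o_p(1)$, and the central limit theorem applies. If $\Pr(0<y<1)>1/2$, the two models eventually have the same MLE by Theorem~\ref{thm:main}.
\end{proof}

When Model~R is correct, $\kappa^*$ is the true precision and $\Sigma=\Gamma$. The covariance is then the inverse Fisher information.

\subsection{Data Dominated by Endpoints}

One might hope to drop the condition on $n_\beta$, perhaps by changing the link or the interior shape. The next theorem gives an obstruction. Any natural exponential family on $[0,1]$ with atoms at both endpoints can be generated by a measure in which both atoms have mass one. We examine such families when the interior mass is small.

\begin{theorem}\label{thm:limit}
\begin{enumerate}
\item[(a)] Let the inverse link $\mu(\eta)$ map $\mathbb R$ onto $(0,1)$ with a continuous positive derivative. Let $\pi$ be a finite measure on $(0,1)$ that charges every interval $(0,a)$, and suppose $\pi/C\le\pi_\epsilon\le C\pi$ for a constant $C$. For every sufficiently small fixed $\epsilon>0$, regression in the natural exponential family generated by $\delta_0+\delta_1+\epsilon\pi_\epsilon$ has at least two global maxima in $b$ for some full-rank data set.
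\item[(b)] There is a constant $f_0>0$ such that Model U has at least two global maxima for some arbitrarily large regular data sets with $n_\beta\ge f_0N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $M(\tau)=1+e^\tau+\epsilon\int e^{\tau y}\pi_\epsilon(dy)$, and let $\tau(\eta)$ be the tilt with mean $\mu(\eta)$. The endpoints have log-likelihoods $\ell_0=-\log M$ and $\ell_1=\tau-\log M$. We claim that for small $\epsilon$ these are not both concave in $\eta$.

Suppose both are concave along a sequence $\epsilon\to0$. Since $\ell_1\to\log\mu(\eta)$ pointwise, $\mu'/\mu$ is nonincreasing. Writing $V$ for the variance, $-\ell_0'=(\mu^2/V)(\mu'/\mu)$ is nondecreasing. Hence $\mu^2/V$ is nondecreasing in $\eta$, and so in $\tau$.

By continuity we can choose $\tau_\epsilon<0$ with $e^{\tau_\epsilon}=\epsilon\int ye^{\tau_\epsilon y}\pi_\epsilon(dy)$, and then $\tau_\epsilon\to-\infty$. By the assumptions on $\pi$, the probability measures proportional to $ye^{\tau_\epsilon y}\pi_\epsilon(dy)$ concentrate at zero. At $\tau=\tau_\epsilon-a$, with $a$ fixed, we obtain
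\[
M\to1,\qquad M'\sim e^{\tau_\epsilon}(1+e^{-a}),\qquad M''\sim e^{\tau_\epsilon}e^{-a},\qquad \mu^2/V\sim4e^{\tau_\epsilon}\cosh^2(a/2).
\]
The last quantity is larger at $a=1$ than at $a=0$. This contradiction proves the claim.

There are therefore $k\in\{0,1\}$, $\eta_0$ and $d$ with
\begin{equation}\label{eq:midpoint}
\ell_k(\eta_0+d)+\ell_k(\eta_0-d)>2\ell_k(\eta_0).
\end{equation}
Use an intercept and one predictor. Take $n$ outcomes equal to $\mu(\eta_0)$ at predictor value $0$, and one outcome equal to $k$ at each of the values $\pm1$. The log-likelihood tends to $-\infty$ as $\|b\|\to\infty$, so it has a maximizer. As $\ell_k\le0$, we have $\hat b_0\to\eta_0$ when $n\to\infty$. For large $n$, \eqref{eq:midpoint} then forces $\hat b_1\ne0$. By symmetry $(\hat b_0,-\hat b_1)$ is another maximizer, proving (a).

For $\kappa\le1$ the telegraph family has the form in (a), with $\epsilon=\kappa^2$ and a density for $\pi_\epsilon$ between $1$ and $e$. Fix $\kappa_0$ at which \eqref{eq:midpoint} holds. Use the same design, but draw the $n$ outcomes from the telegraph distribution at $(\eta_0,\kappa_0)$. Almost surely $n_\beta/N$ has a positive limit and the data are eventually regular, so a maximizer exists by \eqref{eq:coercive}. The two added terms are nonpositive, so $(\hat b_0,\hat\kappa)$ maximizes the log-likelihood of the $n$ draws up to $O(1)$. The compactness argument of Theorem~\ref{thm:mean}, with identifiability from Theorem~\ref{thm:dist}, gives $(\hat b_0,\hat\kappa)\to(\eta_0,\kappa_0)$. Since \eqref{eq:midpoint} persists near that point, again $\hat b_1\ne0$, and (b) follows.
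\end{proof}

\section{Applications}

We indicate what the theorems imply for the two settings of \citet{hahn23}. We use only the counts reported there and have not refitted the data.

His 2016 employment data have $N=101$ and $n_\beta=97$. In every year there are between one and five ones among roughly one hundred programs, and in most years separation disrupted the logit part of augmented beta regression. Theorem~\ref{thm:main} applies in every year to any set of predictors that has full rank on the non-endpoint rows. It guarantees a finite MLE and no other stationary point, even when the predictors identify the ones perfectly.

His healthcare data form a panel, and he notes that random slopes may be hard to estimate in his models. Suppose $\eta_i$ is linear in $b$ and in normal random effects, including slopes. For fixed $\kappa\ge1$ and a fixed positive definite covariance matrix, Lemma~\ref{lem:key}(a) makes the joint density log-concave in $b$ and the effects. This remains true if some individuals report only endpoints. Marginals of log-concave functions are log-concave \citep{prekopa73}, so the marginal likelihood of $b$ is log-concave as well.

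\section{Concluding Remarks}

Telegraph regression describes the expectation of $y\in[0,1]$ with one logit equation and one precision. It is a full probability model with point masses, as augmented beta regression is, and it has the robustness of fractional logit regression. For regular data with a full-rank design, its likelihood has a single local maximum if at least half of the outcomes are interior or if $\kappa\ge1$ is imposed.

There are limitations. The mean and precision determine the endpoint probabilities, so augmentation remains preferable when the endpoints have their own causes and those causes are of interest. Our joint uniqueness results concern the logit link and a common precision. They do not cover precision submodels or unknown random-effect covariances. Finally, Theorem~\ref{thm:limit} shows that the fraction $1/2$ cannot be replaced by an arbitrarily small one, but we do not claim that $1/2$ is the best constant.

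\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

We first compute the derivatives of $\Lambda$ and bound several functions of $r$. We then prove the four parts of Lemma~\ref{lem:key} in order.

\subsection{Derivatives}\label{app:deriv}

Put $K=\kappa^2$, $m=\tanh z$ and $w=2r$. Define the following functions of $r$:
\[
h=r\coth r,\qquad\sigma=\frac{w}{\sinh w},\qquad P=\frac{\tanh^2r}{1-\sigma},
\]
\[
A=\frac{r^2\sigma}{1-\sigma}=\frac{w^3}{4(\sinh w-w)},\qquad G=\frac{r^2}{\sinh^2r},\qquad B=\frac{2h-3+\sigma}{(1-\sigma)^2}.
\]
They satisfy $h^2=r^2+G$, $h^2P=r^2+A$ and $2h=w\coth w+\sigma$. Differentiating in $r$ gives $rh'=h(1-\sigma)$ and $r\sigma'=\sigma(1-2h+\sigma)$, and so
\begin{equation}\label{eq:basic}
d\log\cosh r=P\,dh,\qquad r\,dr=hP\,dh,\qquad dP=-\frac{BA}{h^2}\,d\log h.
\end{equation}

The function $h$ increases, while $\sigma$, $A$ and $G$ decrease, and $A\le3/2$. The ratio $G/A=2(\sinh w-w)/\{w(\cosh w-1)\}$ is a ratio of positive power series whose coefficient ratios $2/3,2/5,\ldots$ decrease. It therefore decreases from $2/3$, and in particular $P>1$. Also $B>0$, because
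\[
(2h-3+\sigma)\sinh w=\sum_{n\ge5,\ n\text{ odd}}(n-3)\frac{w^n}{n!}.
\]

By \eqref{eq:mean}, $\theta=mh$ and $r^2=m^2h^2+K$. Set
\[
D=P-m^2=\frac{K+A}{h^2},\qquad u=\frac A{K+A},\qquad j=1-u,\qquad v=\frac{A-G}{K+A}=\frac{P-1}{D}.
\]
Then $1-v=(1-m^2)/D$. Differentiating $r^2=m^2h^2+K$ and using \eqref{eq:basic} gives
\[
d\log h=m(1-v)\,dz+j\,dt,\qquad dP=-BuD\,d\log h,
\]
\[
d\log D=-Bu\,d\log h-2m(1-v)\,dz.
\]
It follows that
\begin{equation}\label{eq:first}
\omega=hP(1-v),\qquad\theta_t=mhj,\qquad\Lambda_z=(m-s)\omega,\qquad\Lambda_t=hj(P-sm).
\end{equation}
Since $\omega=hP(1-m^2)/D$, we also have
\begin{equation}\label{eq:omega}
d\log\omega=\Bigl(1+\frac{Bum^2}{P}\Bigr)d\log h-2mv\,dz.
\end{equation}

Thus $\omega_t>0$, so the variance $\mu(1-\mu)/\omega$ decreases strictly in $\kappa$. As $\kappa\to\infty$ we have $\omega\ge\kappa j\to\infty$. As $\kappa\to0$ with $\mu$ fixed, $\theta\to z$ by \eqref{eq:mean}. The endpoint probability $\cosh\theta/\cosh r$ then tends to one, so the variance tends to $\mu(1-\mu)$. This completes the proof of Theorem~\ref{thm:dist}.

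Now take $s=-1$. From \eqref{eq:first}, \eqref{eq:omega} and $hj=K/(hD)$,
\[
\frac{\Lambda_{zz}}{\Lambda_z}=1-3mv+\frac{Bum^3(1-v)}P,\qquad
\frac{\Lambda_{zt}}{\Lambda_z}=j\Bigl(1+\frac{Bum^2}P\Bigr),
\]
\[
\frac{\Lambda_{tt}}{\Lambda_t}=1+u+\frac{Bujm(1+m)}{P+m}.
\]
On substituting into $Q$, the terms containing $B$ form a square. With $\zeta=(1-v)\xi$,
\begin{equation}\label{eq:Q}
\frac{Q(\xi)}{hP(1+m)}=\frac{Bum}{P}(j+m\zeta)^2+\frac{1-3mv}{1-v}\,\zeta^2-2u\zeta+j(u+\lambda)\frac{P+m}{P(1+m)}.
\end{equation}

\subsection{Bounds in one variable}

\begin{lemma}\label{lem:scalar}
For $r\ge1$ we have $A\le5/4$, $G\le3A/5$, $3A-4G\le1$ and $(B-2)A\le2/5$.
\end{lemma}

\begin{proof}
The first two bounds follow from monotonicity, since $A=1.229\ldots$ and $G/A=0.588\ldots$ at $r=1$.

The third is equivalent to nonnegativity of
\[
4(\sinh w-w)(\cosh w-1)+8w^2(\sinh w-w)-3w^3(\cosh w-1).
\]
This is a series in odd powers $n\ge5$, and the coefficient of $w^n/n!$ is
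\[
2^{n+1}-4(n+1)+8n(n-1)-3n(n-1)(n-2).
\]
The first four values are $20,-70,48,1958$. All later ones are positive because $2^{n+1}>3n^3$ for $n\ge11$. The series is thus at least $w^5(1/6-w^2/72+w^6/20400)$. This is positive, since the arithmetic--geometric mean inequality gives $1/12+1/12+w^6/20400\ge w^2/48$.

For the fourth bound, write $B-2=R/(1-\sigma)^2$ with $R=w\coth w-5+6\sigma-2\sigma^2$. We have
\[
R\sinh^2w=\sum_{n\ge6,\ n\text{ even}}\bigl(2^{n-2}(n-10)+6n\bigr)\frac{w^n}{n!}.
\]
The coefficients are negative for $n=6,8$ and positive afterward, so the series divided by $w^9$ is increasing. As $R=-0.16\ldots$ at $w=4$, we have $B<2$ for $w\le4$.

For $w\ge4$, use $w\coth w=w+\sigma e^{-w}\le w+2\sigma^2$ and $\sigma\le2.004\,we^{-w}$. On any interval where $\sigma\le\bar\sigma$, these give
\begin{equation}\label{eq:tab}
(B-2)A\le\frac{0.501\,w^3e^{-w}\max\{0,\,w-5+6\bar\sigma\}}{(1-\bar\sigma)^3}.
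\end{equation}
We apply this on five intervals.
\begin{center}
\begin{tabular}{lccccc}
\hline
Range of $w$ & $[4,4.6]$ & $[4.6,5.2]$ & $[5.2,5.6]$ & $[5.6,6]$ & $[6,\infty)$\\
$\bar\sigma$ & 0.147 & 0.093 & 0.058 & 0.042 & 0.030\\
Upper bound for \eqref{eq:tab} & 0.382 & 0.396 & 0.370 & 0.383 & 0.383\\
\hline
\end{tabular}
\end{center}
Where the right side of \eqref{eq:tab} is positive, its logarithmic derivative is the decreasing function $3/w+1/(w-5+6\bar\sigma)-1$. This is positive for $w\le6$, so the first four maxima occur at the right ends of the intervals. The last occurs at $w=6.643\ldots$, the larger root of $w^2-8.82w+14.46$. Every entry is below $2/5$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}(a)}

Positivity of $\Lambda_t$ follows from \eqref{eq:first}. The function $\Lambda$ is affine in $s$, and $\Lambda(z,t;1)=\Lambda(-z,t;-1)$. It is therefore enough to show that the quadratic \eqref{eq:Q} is nonnegative and has a positive leading coefficient.

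Since $r\ge\kappa\ge1$, Lemma~\ref{lem:scalar} applies. Also $\lambda(K+A)=3(K+A)/(3+K)\ge3(1+A)/4$. Together these give
\begin{equation}\label{eq:bounds}
u\le\frac59,\qquad u\le\frac{20}{27}\lambda,\qquad\frac1K\le\frac43\lambda,\qquad\frac25u\le v\le\frac14,\qquad Bu\le\rho:=2u+\frac{2j}{5K}.
\end{equation}
Moreover $P\le4/3$, because $(P-1)/P\le v$.

\medskip\noindent\emph{Case 1: $m\ge0$.} Discard the first term of \eqref{eq:Q}, which is nonnegative. For $0\le v\le1/4$ and $1\le P\le4/3$,
\[
\frac{1-3mv}{1-v}\ge\min\Bigl\{1,\frac43-m\Bigr\}>0,\qquad\frac{P+m}{P(1+m)}\ge\frac78.
\]
In addition,
\[
\frac{u^2}{j(u+\lambda)}=\frac{A^2}{K\{A+\lambda(K+A)\}}\le\frac{4A^2}{3+7A}.
\]
The remaining quadratic is thus nonnegative if $\frac78\min\{1,\frac43-m\}\ge4A^2/(3+7A)$. Now $A$ decreases in $r$, and $m=\tanh r\sqrt{1-K/r^2}$ is at most the increasing function $\tanh r\sqrt{1-1/r^2}$. The following table completes this case.
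\begin{center}
\begin{tabular}{ccccc}
\hline
Range of $r$ & $m$ at most & $A$ at most & Left side at least & Right side at most\\
\hline
$[1,1.5]$ & 0.675 & 1.25 & 0.576 & 0.532\\
$[1.5,2]$ & 0.835 & 1 & 0.436 & 0.400\\
$[2,\infty)$ & 1 & 0.7 & 0.291 & 0.249\\
\hline
\end{tabular}
\end{center}

\medskip\noindent\emph{Case 2: $m<0$.} Put $M=-m$ and replace $\zeta$ by $-\zeta$. We have $Bu/P\le\rho$,
\[
\frac{P-M}{P(1-M)}\ge1,\qquad\frac{1+3Mv}{1-v}\ge1+4M^2v\ge1+\frac85M^2u.
\]
By convexity of the square,
\[
M(j+M\zeta)^2\le M(1-M)j^2+M^2(j+\zeta)^2\le\tfrac12(1-M^2)j^2+M^2(j+\zeta)^2.
\]
Hence \eqref{eq:Q} is at least $(1-M^2)Q^{(0)}+M^2Q^{(1)}$, where
\begin{align*}
Q^{(0)}&=\zeta^2+2u\zeta+j(u+\lambda-\rho j/2),\\
Q^{(1)}&=(1+8u/5)\zeta^2+2u\zeta+j(u+\lambda)-\rho(j+\zeta)^2.
\end{align*}

By \eqref{eq:bounds}, $\rho j/2\le uj+4\lambda/15$. The constant term of $Q^{(0)}$ is therefore at least
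\[
j\bigl(u^2+\tfrac{11}{15}\lambda\bigr)\ge u(1-u)(u+0.99)\ge u(0.99-u^2)\ge u^2,
\]
so $Q^{(0)}\ge0$.

Next write $Q^{(1)}=a\zeta^2-2\gamma\zeta+j(\lambda-\gamma)$, where
\[
a=1-\frac25\Bigl(u+\frac jK\Bigr)\ge\frac35,\qquad\gamma=\rho j-u=u(1-2u)+\frac{2j^2}{5K}.
\]
It suffices to prove
\begin{equation}\label{eq:disc}
\gamma^2\le\tfrac35j(\lambda-\gamma).
\end{equation}
If $\gamma\le0$, then $|\gamma|\le u(2u-1)\le u/9$. So $\gamma^2\le\lambda/81$, while the right side of \eqref{eq:disc} is at least $4\lambda/15$.

Suppose $\gamma>0$. Put $\alpha=A/K$ and $\nu=1/K$, so that $4\alpha/5\le\nu\le1$ and
\[
j=\frac1{1+\alpha},\qquad\gamma=\frac{\alpha-\alpha^2+2\nu/5}{(1+\alpha)^2}.
\]
First, $\gamma\le12j/25$, because $\nu\le1$ and $25\alpha^2-13\alpha+2>0$. Second, $\gamma\le5\lambda/9$. Indeed $\lambda=3\nu/(1+3\nu)$, so this says that
\[
3(\alpha-\alpha^2+2\nu/5)(1+3\nu)-5\nu(1+\alpha)^2\le0.
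\]
The left side is convex in $\nu$. At $\nu=1$ it equals $-17\alpha^2+2\alpha-1/5<0$. At $\nu=4\alpha/5$ it equals $-\alpha(5+187\alpha+1400\alpha^2)/125<0$. Multiplying the two bounds on $\gamma$ gives
\[
\gamma^2\le\tfrac4{15}j\lambda=\tfrac35j\cdot\tfrac49\lambda\le\tfrac35j(\lambda-\gamma),
\]
which is \eqref{eq:disc}. Both $Q^{(0)}$ and $Q^{(1)}$ have positive leading coefficients, so the quadratic \eqref{eq:Q}, which dominates their mixture, does too. \qed

\subsection{Proof of Lemma~\ref{lem:key}(b)}

Evaluate the Bessel functions at $a=\kappa q\in(0,\kappa]$. From $I_0'=I_1$ and $(aI_1)'=aI_0$,
\[
c_t=aI_0/I_1,\qquad c_{tt}=a^2+2c_t-c_t^2.
\]
Comparing series term by term gives $aI_0>2I_1$, so $c_t>2$. The second claim is equivalent to
\begin{equation}\label{eq:bessel}
a^2(I_0^2-I_1^2)-aI_0I_1>\lambda\,aI_0I_1.
\end{equation}
We use the standard series $I_0^2=\sum_{k\ge0}(2k)!\,a^{2k}/(4^kk!^4)$. Differentiating it gives $aI_0I_1=\sum_{k\ge1}T_k$, where
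\[
T_k=\frac{k\,(2k)!\,a^{2k}}{4^kk!^4},\qquad\frac{T_{k+1}}{T_k}=\frac{a^2(2k+1)}{2k(k+1)^2}.
\]
Integrating the identity $\{a^2(I_0^2-I_1^2)\}'=2aI_0^2$ shows that the left side of \eqref{eq:bessel} is $\sum_{k\ge1}T_k/(2k-1)$. Collecting powers of $a$,
\[
(3+a^2)\sum_{k\ge1}\frac{T_k}{2k-1}-3\sum_{k\ge1}T_k=a^2\sum_{k\ge1}\frac{(k-2)^2\,T_k}{(2k-1)(k+1)^2}>0.
\]
Since $\lambda\le3/(3+a^2)$, this proves \eqref{eq:bessel}. \qed

\subsection{Proof of Lemma~\ref{lem:key}(c)}

By symmetry assume $z\ge0$. Put $W=\sqrt{K+G}$. Since $h^2(1-m^2)=K+G$, for every $\kappa>0$ we have
\begin{equation}\label{eq:W}
h=W\cosh z,\qquad\theta=W\sinh z.
\end{equation}
Let $\Delta=\frac57z\omega-\theta_t$. By \eqref{eq:first} and $hjD=K/h$,
\begin{equation}\label{eq:small}
\Lambda_t-\tfrac57z\Lambda_z=K/h+(s-m)\Delta.
\end{equation}

We first show that $\Delta\ge0$. The inequality $\sinh r\le re^{r^2/6}$ gives $G\ge1-r^2/3$. Substituting $r^2=K+W^2\sinh^2z$ and using $K\le1$, we obtain $W^2(3+\sinh^2z)\ge3+2K\ge5K$. Therefore
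\[
\frac{\theta_t}{\omega}=\frac{mK}{PW^2}\le\min\Bigl\{\tanh z,\;\frac{2\tanh z+\sinh z\cosh z}5\Bigr\}.
\]
On $[0,\infty)$ the first function is concave and the second is convex, and both vanish at zero. They agree at $z_0=\log(\sqrt2+\sqrt3)$, where $\tanh(z_0)/z_0=0.712\ldots<5/7$. Using the second for $z\le z_0$ and the first for $z\ge z_0$ gives $\theta_t/\omega\le5z/7$, as required.

We may now replace $s$ by $1$ in \eqref{eq:small}. We have $\omega\le h$, since $P(1-m^2)\le D$. We also have $(1-m)h=We^{-z}$, and $j\ge2K/5$ since $A\le3/2$. Finally, $r\ge\kappa$ gives $W\le\kappa\coth\kappa\le\coth1$ and $K/h\le\kappa\tanh\kappa\le\frac12(1+K)\tanh1$. So \eqref{eq:small} is at most
\[
\frac{1+K}2\tanh1+(\coth1)\,e^{-z}\Bigl(\frac57z-\frac{2K}5\tanh z\Bigr).
\]
This is affine in $K$, so it suffices to check $K=0$ and $K=1$. At $K=0$ it is below $0.73$, because $ze^{-z}\le1/e$. At $K=1$, use $\tanh z\ge\frac34\min\{z,1\}$. The function $e^{-z}(5z/7-0.3\min\{z,1\})$ is below $0.153$ on $[0,1]$. On $[1,\infty)$ its maximum is $\frac57e^{-1.42}<0.173$. The bound is then less than $0.762+1.314\times0.173<1$. \qed

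\subsection{Proof of Lemma~\ref{lem:key}(d)}

Since $2\cosh r\ge e^r$ and $I_1(a)\le ae^a/2$,
\[
\log p\le2t\,\mathbf 1(0<y<1)+\kappa q-(r-s\theta).
\]
Write $\theta=\kappa\sinh\tilde z$. Then $r-s\theta=\kappa F(\tilde z,y)\ge\kappa q$. By \eqref{eq:W}, $\sinh\tilde z=(W/\kappa)\sinh z$, and $1\le W/\kappa\le e^{1/(2K)}$ because $G\le1$. Since $\sinh(|z|+a)\ge e^a\sinh|z|$ for $a\ge0$, it follows that $|\tilde z-z|\le1/(2K)$. Hence also $F(\tilde z,y)\ge e^{-1/(2K)}F(z,y)$. The two lower bounds on $F(\tilde z,y)$ give the claim. \qed

\end{document}
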